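# Algorithmic Hiring and the Limits of Complementarity: Matching Beats Decorrelation in Large Gaussian Applicant Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Parasurama and Ipeirotis (2025) propose to improve the quality and diversity of hires by making a screening algorithm less correlated with the hiring manager. We determine how far screening can go in a Gaussian version of their pipeline with a fixed source of résumé information. The numbers of interviews and hires are fixed, the pool is large, and the manager has an informative interview but a known, predictable error in reading résumés. We ask how many applicants are needed to equal a firm that has $n$ applicants and controls the final decision. The best Gaussian score, at any correlation, needs $n\,e^{\Theta(\sqrt{\log n})}$, and tuning the correlation saves at most a constant factor. The best ranking by an arbitrary score needs $\Theta(n(\log n)^{1/4})$. With $k$ interviews, $k$ even, the best of all algorithms needs

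$$\Theta\!\left(n\left(\frac{(\log n)^{1/4}}{\log\log n}\right)^{1-1/k}\right).$$

The last two rates are attained by shortlisting candidates whom the manager is predicted to rate alike. These algorithms produce gender-balanced shortlists and exact parity in expected hires, while the lower bounds assume no fairness constraint.

## 1 Introduction

Many firms let an algorithm choose whom to interview and leave the final choice to a manager. Parasurama and Ipeirotis (2025), henceforth PI, study this arrangement under *equal selection*, which requires as many women as men on the shortlist. With accuracies and cutoffs held fixed, they find that both diversity and quality are highest when the algorithm's score is uncorrelated with the manager's. They recommend screens that complement the manager, and propose one that equalizes her average predicted score across genders.

PI also observe that a firm with a fixed source of information must trade low correlation against accuracy. This raises two questions. How much does the best choice of correlation gain? How much could any screening algorithm gain?

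We answer both for Gaussian applicants as the pool grows, with the numbers of interviews and hires fixed. The manager learns something useful from each interview, but part of her reading of the résumé is a predictable error. We measure the quality lost by leaving her the final choice, and obtain three findings:

1. Every algorithm based on one Gaussian score suffers a loss that stays bounded away from zero. The best correlation has the same limiting loss as the most accurate score. PI's mean-matching algorithm also has a nonvanishing loss when at least four candidates are interviewed.
2. The loss vanishes if the algorithm shortlists strong candidates whose predicted manager scores are nearly equal. Her error is then common to the finalists and cancels in her comparison.
3. This approach is optimal up to a constant factor in pool size. Attaining the optimum requires choosing the shortlist as a set, and no ranking of individuals does so.

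**Our Contributions.** We prove matching upper and lower bounds for Gaussian scores, arbitrary rankings and unrestricted algorithms. We also show that the gain can be of first order. For a fixed manager and a large pool, leaving PI's class of common Gaussian scores improves hire quality by a factor of at most two, and examples approach two.

Section 2 discusses earlier work. Section 3 gives the model, the results and their design implications, and Section 4 concludes. All proofs are in the Appendix.

## 2 Related Work

The closest papers are PI and its sequel (Parasurama and Ipeirotis 2026). The sequel finds the level of agreement above which screening can do worse than random shortlisting, and it also treats a fixed number of hires. Both analyze a single score that is jointly Gaussian with quality and the manager's assessment. Donahue et al. (2024) and Song et al. (2025) study algorithms that curate a list for a noisy human in ranking models, and the latter show that misalignment can help. Emelianov et al. (2019) optimize fair multistage selection when the designer controls every stage, as in our benchmark.

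The intuition that a biased expert is useful when comparing similar alternatives is established. It appears in comparative cheap talk (Chakraborty and Harbaugh 2007) and is related to Frankel's (2021) design of restrictions on a biased hiring manager. Alur et al. (2024) use human judgment to separate cases that look alike to algorithms.

Our constructions borrow the two predictors proposed by PI, caliper matching (Cochran and Rubin 1973), and random discarding from one group (Blum et al. 2022). The proofs use standard first- and second-moment arguments. To our knowledge, the optimal loss rates and the separations between the three classes of algorithms are new.

## 3 Theoretical Framework and Implications

### 3.1 Model Setup

There are $n$ applicants, of whom $\lfloor p_an\rfloor$ are women, with $0<p_a<1/2$. Each has a résumé vector $X$, a true quality $Q$ and a manager's score $Q^H$. These are centered, jointly Gaussian, independent across applicants and identically distributed across genders. Their distribution is known.

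**Two-Stage Hiring Process.**

1. *Algorithmic Screening.* An algorithm sees the résumés and genders and shortlists $k$ applicants, where $k$ is even. A shortlist is *balanced* if it contains $k/2$ women.
2. *Human Evaluation.* The manager hires the $h$ shortlisted applicants with the highest $Q^H$, where $1\le h<k$.

We write $E[Q_h]$ for the expected average quality of hires and $p_h$ for their expected female share.

**Quality Scores Model.** Rescale $Q^H$ to have unit variance given $X$. Gaussian regression then gives

$$Q^H=A+Z,\qquad A=\mu U+\sigma Y,\qquad E[Q\mid X,Z]=aU+bZ.$$

Here $U,Y,Z$ are independent standard normals. The variables $U$ and $Y$ are linear in $X$, and $Z$ is independent of $X$.

| Term | Meaning | Assumption |
|---|---|---|
| $aU$ | Quality predicted from the résumé | $a>0$ |
| $A$ | Manager's score predicted from the résumé | $\mu\ge0$ |
| $\sigma Y$ | Her predictable error | $\sigma>0$ |
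| $bZ$ | Quality revealed by the interview | $b>0$ |

If $\sigma$ were zero, a score's correlation with the manager would be proportional to its accuracy, leaving no room for complementarity.

**Benchmark.** Let $B(n)$ be the highest $E[Q_h]$ for a firm that conducts $k$ interviews, observes their outcomes and makes the final choice itself. The *loss* of an algorithm is $B(n)-E[Q_h]$.

Define $u=u_n$ by $P(U>u)=1/n$, so that $u\sim\sqrt{2\ln n}$. Let $\bar z>0$ be the expected average of the largest $h$ of $k$ independent standard normals. Appendix A.1 shows that

$$B(n)=au+b\bar z+O(1/u).\tag{1}$$

**Classes of Algorithms.** Algorithms may depend on $n$ and use independent randomness. We distinguish two restricted classes.

- A *Gaussian-score algorithm* reduces each résumé to a standard normal score $Q^S$, linear in $X$ plus optional independent Gaussian noise. The coefficients are fixed in advance and may depend on gender. The shortlist is any function of the scores and genders. As in PI, $\theta=\operatorname{Corr}(Q^S,Q^H)$.
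- A *ranking algorithm* scores each applicant by any function of that applicant's résumé, gender and the independent randomness. It takes the top $k$ overall or the top $k/2$ of each gender, breaking ties in a fixed order.

**Two Constructions.** Let $w=u^{-1/2}$, and let $R(K)=\max_{i\in K}A_i-\min_{i\in K}A_i$ be the *spread* of a shortlist $K$. Both constructions first retain all the women and an equal number of randomly chosen men.

- **Band Selection** takes, from each gender, the $k/2$ retained applicants with the highest $U$ among those with $|A-\mu u|\le w/2$. Any unfilled places go to retained applicants of that gender in decreasing order of $U$. This is a ranking algorithm.
- **Matched Selection** maximizes $\sum_{i\in K}U_i$ over balanced sets of retained applicants with $R(K)\le w$. If there is no such set, it uses Band Selection. Sliding a window over the sorted values of $A$ finds the solution in time $O(n\log n)$.

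Unless stated otherwise, all parameters except $n$ are fixed and $n$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on these parameters and may change between uses.

### 3.2 Theoretical results

#### 3.2.1 Effects on hire diversity

> **Proposition 1.** Band Selection and Matched Selection produce balanced shortlists and have $p_h=1/2$ exactly. Given any balanced shortlist $K$ and its résumés, the expected female share of hires is within $\sqrt k\,R(K)/5$ of $1/2$.

The proof is in Appendix A.2. Equal pool sizes give parity on average. A small spread gives approximate parity for each individual shortlist, since nobody enters the interview with a substantial lead.

#### 3.2.2 Effects on hire quality

We first bound what can be gained by choosing $\theta$. Let

$$\Delta=b\bar z\left(1-\frac1{\sqrt{1+\sigma^2}}\right)>0.$$

> **Proposition 2.** Every Gaussian-score algorithm has loss at least $\Delta-C/u$. Equal selection on the most accurate score, $U$, has loss at most $\Delta+C/u$. If $\theta=0$ is required for both genders, the best attainable quality is $au\,\sigma/\sqrt{\mu^2+\sigma^2}+O(1)$.

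The proof is in Appendix A.3. Moving the score a distance $\varepsilon$ from $U$ improves the manager's choice by $O(\varepsilon)$, but costs order $u\varepsilon^2$ in résumé quality. The net gain is therefore $O(1/u)$. This is consistent with PI's Proposition 3, which holds accuracy and cutoffs fixed while varying $\theta$.

PI's Complementary Equal Selection uses two predictors, so it needs a separate argument. Let $\Gamma(K)$ be the men's average $A$ minus the women's average $A$ in $K$. PI seek high predicted quality and a small gap, without specifying the trade-off. We formalize their rule with a tolerance $\varepsilon\ge0$, fixed before the pool is seen. The rule maximizes $\sum_KU_i$ over balanced sets with $|\Gamma(K)|\le\varepsilon$, and minimizes $|\Gamma|$ if none exists.

> **Proposition 3.** If $k\ge4$, Complementary Equal Selection has loss at least $c$, uniformly over all tolerances, including those that depend on $n$.

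The proof is in Appendix A.4. Equalizing two averages leaves the manager's error free to distort comparisons within each gender. For $k=2$ there are no such comparisons, and $|\Gamma|$ is the spread.

The next two propositions give the optimal losses. Let

$$\Lambda=\sigma\sqrt u.$$

> **Proposition 4.** Every ranking algorithm has loss at least $\frac au(\ln\Lambda-C)$. Band Selection has loss at most $\frac au(\ln\Lambda+C)$.

> **Proposition 5.** Let $L=(1-\frac1k)\ln\frac{\Lambda}{\ln\Lambda}$. Every screening algorithm has loss at least $\frac au(L-C)$. Matched Selection has loss at most $\frac au(L+C)$.

Both propositions hold uniformly over $\sigma_0\le\sigma\le\exp(u^{1/4})$, for any fixed $\sigma_0>0$. They therefore also give the dependence on the size of the manager's error.

The proofs are in Appendices A.5 and A.6. A small spread $R$ changes the manager's choice with probability of order $R$, and each change costs order $R$. Imposing that spread keeps a fraction of order $R/\sigma$ of the strong applicants, which costs about $(a/u)\ln(\sigma/R)$. The total is smallest when $R$ is of order $u^{-1/2}$.

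An algorithm that chooses a set can also place its window after seeing the pool. It then needs only $k-1$ applicants to fall near the remaining one, which gives the factor $1-1/k$. The further saving of $\ln\Lambda$ comes from letting stronger members offset weaker ones.

> **Corollary.** The smallest pool with which each class attains the quality $B(n)$ is as follows.

| Class | Applicants needed |
|---|---|
| Gaussian score with $\theta=0$ | $n^{1+\mu^2/\sigma^2+o(1)}$ |
| Gaussian score with the best $\theta$ | $\Theta(n\,e^{\Delta u_n/a})$ |
| Complementary Equal Selection, $k\ge4$ | at least $n\,e^{c\sqrt{\ln n}}$ |
| All ranking algorithms | $\Theta(n(\ln n)^{1/4})$ |
| All algorithms | $\Theta\big(n\,[(\ln n)^{1/4}/\ln\ln n]^{1-1/k}\big)$ |

With $a$ and $b$ fixed, the résumé term in (1) eventually dominates. Our last result lets these weights vary with $n$. Let $V^*$ be the highest $E[Q_h]$ over all algorithms. Let $V^G$ be its supremum over Gaussian-score algorithms that use the same score for both genders, as in PI's baseline model.

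> **Proposition 6.** For fixed $k,h,p_a,\mu,\sigma$, we have $V^*\le(2+o(1))V^G$, uniformly in $a,b>0$. If $\mu=0$, $\sigma\ge1$ and $au=b\bar z$, Band Selection attains at least $\left(\frac{2}{1+1/\sigma}-o(1)\right)V^G$. Hence the constant $2$ is best possible.

Appendices A.7 and A.8 prove the Corollary and Proposition 6. In the example, the two stages contribute equally to the benchmark. When $\sigma$ is large, a Gaussian score obtains little more than one of these contributions, while the band obtains both.

### 3.3 Implications for Algorithm Design

A firm that has trained PI's two predictors needs no further data to run Matched Selection. After equalizing the pools, it constrains the range of predicted manager scores in place of their gender gap. By Proposition 5, no other use of the résumés saves more than a constant factor in applicants. This includes padding the shortlist with weak candidates to steer the manager, and it includes abandoning gender balance.

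## 4 Discussion and Conclusion

In a large Gaussian pool, a screen can recover almost all the quality lost to a manager's predictable error while leaving her the final choice. Tuning the correlation of a Gaussian score recovers a vanishing fraction of that loss. Matching the finalists on her predicted score recovers a fraction tending to one, at the best possible rate and with parity in expected hires.

### Limitations and Future Directions

The results are asymptotic, the rates involve slowly growing functions, and we have not optimized the constants. We make no claim about the size of the gain in PI's data. Proposition 3 gives only a lower bound.

We also assume that the manager's rule is known and does not respond to the screen. Matching can reject an applicant because the manager would like the résumé too much, which may invite manipulation. Estimation error and strategic responses remain open.

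# Appendix

## A Proofs

### A.1 Setup, Definitions, and Key Identities

**Definitions.** Put $x_i=u(u-U_i)$, so that a small $x_i$ means a strong résumé. Let $\xi=\max(0,-\min_ix_i)$ and $\ell=\ln\Lambda$. Throughout the stated range of $\sigma$,

$$\Lambda\ge\sigma_0\sqrt u,\qquad \ell\le2u^{1/4},\qquad w/\sigma=1/\Lambda.$$

Given the résumés and a shortlist $K$, let $\pi_i=P(i\text{ is hired})/h$, so that $\sum_K\pi_i=1$. Let $z(K)$ be the expected average $Z$ of the hires. Their expected average quality is $a\sum_K\pi_iU_i+bz(K)$.

**Key Identities.**

1. **Density.** The density of $x_i$ is $f(x)=u^{-1}\phi(u)e^{x-x^2/(2u^2)}$. Mills' inequalities, $t\le\phi(t)/\overline\Phi(t)\le t+1/t$ for $t>0$, give
$$nf(x)\le2e^x\ \text{ for all }x,\qquad nf(x)\ge e^x/2\ \text{ for }|x|\le u.\tag{2}$$
Hence $P(\xi>y)\le2e^{-y}$ and $E\xi\le2$.

2. **Order statistics.** A binomial variable $M$ satisfies
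$$P(M<k)\le2^kE[2^{-M}]\le2^ke^{-EM/2}.\tag{3}$$
For $0\le y\le u$, each gender therefore has $k$ applicants with $x_i\le y$, except with probability $C\exp(-ce^y)$. Integrate this bound, and treat failure at $y=u$ by Cauchy–Schwarz and $E\max_iU_i^2=O(u^2)$. Together with $E\xi\le2$, this shows that each of the top $k$ values in either gender satisfies
$$E|U_{(j)}-u|=O(1/u).\tag{4}$$

3. **Benchmark.** The hires have $U\le u+\xi/u$, and their expected average $Z$ is at most $\bar z$. Conversely, the firm can take the top $k/2$ of each gender by $U$ and hire by $Z$. With (4), this proves (1).

4. **Counting.** For an interval $I$, integrating out one coordinate gives
$$\int_{I^j}e^{\sum x_i}\,\mathbf 1\{\textstyle\sum x_i\le T\}\,dx\le|I|^{j-1}e^T.\tag{5}$$

5. **Second moment.** Let $M$ count the $k$-sets having some property determined by their own members. Suppose that, given the résumés of any counted set, the expected number of other counted sets meeting it is at most $1$. Disjoint sets are independent, so $\operatorname{Var}M\le2EM$. Chebyshev's inequality gives
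$$P(M=0)\le2/EM.\tag{6}$$

**Lemma.** For a shortlist with spread $R$,
$$|\pi_i-1/k|\le\sqrt k\,R/5,\qquad c\min(R^2,1)\le\bar z-z(K)\le CR^2,$$
where $c,C$ depend only on $k$ and $h$.

*Proof.*

1. **Hiring probabilities.** A common shift of the $A_i$ does not affect hiring, so we may assume $|A_i|\le R/2$. The total variation distance between $\mathcal N(A,I)$ and $\mathcal N(0,I)$ is $2\Phi(\|A\|/2)-1\le\sqrt k\,R/5$. Under the second law, the hired set is uniform.

2. **Upper bound.** The quantity $\bar z-z(K)$ is the expectation of a nonnegative shortfall: the average of the top $h$ values of $Z$ minus the average over the hires. Pair each rejected member $i$ of that top set with a hired nonmember $j$. Then $0\le Z_i-Z_j\le R$. The expected shortfall is at most $k^2R\,P(0\le Z_1-Z_2\le R)\le CR^2$.

3. **Lower bound for $R\le1$.** Shift and relabel so that $A_1=R$, $A_2=0$ and all $A_i\in[0,R]$. With probability at least $cR$, we have $Z_1\in[0,1]$ and $Z_2-Z_1\in(R/2,R)$, while $h-1$ of the others have $Z>3$ and the rest have $Z<-3$. The manager then hires 1 and rejects 2. The shortfall is at least $R/(2h)$.

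4. **Lower bound for $R>1$.** Some gap between consecutive sorted values of $A$ exceeds $1/k$. It divides $K$ into an upper and a lower block. With probability at least $c$, every upper member has $Z\in(0,\frac1{3k})$ and every lower member has $Z\in(\frac2{3k},\frac1k)$. The manager ranks the upper block first, so she hires an upper member and rejects a lower one. The shortfall is at least $1/(3kh)$. ∎

**The Deficit.** Define
$$d(K)=\sum_K\pi_ix_i+\frac{bu}a\big(\bar z-z(K)\big).$$
By (1), an algorithm with output $K$ has loss $\frac au(E\,d(K)+O(1))$. By the Lemma, there is a constant $c_1>0$ such that
$$\sum_K\pi_ix_i+c_1u\min(R^2,1)\ \le\ d(K)\ \le\ \sum_K\pi_ix_i+CuR^2.\tag{7}$$

The variable $\max_K|d(K)|$ has $L^2$ norm $O(u^2)$. An event of probability at most $C\exp(-c\sqrt u)$ therefore contributes $o(1)$ to $E\,d(K)$. We call such events *negligible*.

### A.2 Proof of Proposition 1

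The two retained pools have the same size and distribution. Both algorithms treat them symmetrically, and ties have probability zero. Exchanging the pools thus shows that $p_h=1/2$.

The second claim follows from Step 1 of the Lemma. The female share lies in $[0,1]$ and has mean $1/2$ when the hired set is uniform. ∎

### A.3 Proof of Proposition 2

Write $S=Q^S$ and $G=aU+bZ$, and let $\|\cdot\|$ denote the $L^2$ norm.

1. **Decomposition.** For gender $g$, put $\rho_g=\operatorname{Cov}(S,U)$. Changing the sign of $S$ if necessary, assume $\rho_g\ge0$. Define
$$H^\perp=Q^H-\operatorname{Cov}(Q^H,S)S,\qquad W=H^\perp/\|H^\perp\|,\qquad r_g=\operatorname{Cov}(G,W).$$
Then $S,W$ are independent standard normals and $E[Q\mid S,W]=a\rho_gS+r_gW$. Hiring depends only on these variables, the genders and independent randomness.

   Let $q_g$ be the expected share of hires from $g$, and let $\omega_g=E[h^{-1}\sum W_i]$, where the sum is over those hires. Applying $E\xi\le2$ to the scores $S_i$ gives
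$$E[Q_h]\le au\sum_g\rho_gq_g+\frac{2a}u+\sum_gr_g\omega_g.\tag{8}$$
Given the scores and the shortlist, the $k$ shortlisted values of $W$ are independent standard normals. Hence $|\omega_f+\omega_m|\le\bar z$, and Cauchy–Schwarz gives $|\omega_g|\le\sqrt{kq_g/h}$.

2. **Effect of changing the score.** For $S=U$, we get $W_0=(\sigma Y+Z)/\sqrt{1+\sigma^2}$ and $r_0=b/\sqrt{1+\sigma^2}$. Put $\varepsilon_g=\|S-U\|$, so that $\rho_g=1-\varepsilon_g^2/2$. Replacing $U$ by $S$ moves $H^\perp$ by at most $2\|Q^H\|\varepsilon_g$. Therefore
$$\|W-W_0\|\le\frac{4\|Q^H\|\varepsilon_g}{\sqrt{1+\sigma^2}},\qquad |r_g-r_0|\le C\varepsilon_g.$$

3. **Lower bound on the loss.** Substituting in (8),
$$E[Q_h]\le au+r_0\bar z+\frac{2a}u+\sum_g\left(C\varepsilon_g\sqrt{q_g}-\frac{au}2\varepsilon_g^2q_g\right).$$
Each summand is at most $C^2/(2au)$. Comparison with (1) proves the first claim.

4. **Attainment.** Take the top $k/2$ of each gender by $U$. By (4), their values of $U$ are within $O(1/u)$ of $u$ in expectation. The manager maximizes the average of $\mu U+\sqrt{1+\sigma^2}\,W_0$, so the expected average $W_0$ of her hires is at least $\bar z-O(1/u)$. Thus $E[Q_h]\ge au+r_0\bar z-O(1/u)$.

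5. **Zero correlation.** If $\theta=0$, then $S$ is orthogonal to $A$, which forces $\rho_g\le\sigma/\sqrt{\mu^2+\sigma^2}$. The last sum in (8) is $O(1)$, giving the upper bound on quality. By (4), equal selection on $S=(\sigma U-\mu Y)/\sqrt{\mu^2+\sigma^2}$ attains it. ∎

### A.4 Proof of Proposition 3

Let $K^*$ be the output.

1. **Reduction.** It suffices to find a small constant $\eta>0$ such that, with probability at least $1/2$, either $R(K^*)\ge\eta$ or some member has $x_i>u/(2k)$. Indeed, $R<\eta$ implies $\pi_i\ge1/(2k)$ when $\eta$ is small. By (7), $d(K^*)+\xi$ is always nonnegative, and on this event it is at least $u\min(c_1\eta^2,1/(4k^2))$. Hence $E\,d(K^*)\ge cu-2$.

2. **Tolerances $\varepsilon\le e^{-u}$.** Each applicant has $|A|\le e^{-u}/2$ with probability at least $ce^{-u}$, and $ne^{-u}\to\infty$. With probability tending to one, some balanced set therefore has $|\Gamma|\le e^{-u}$, and then so does $K^*$.

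   Given the $U_i$, the gap of a fixed balanced set is normal with variance $4\sigma^2/k$. By (2), the expected number of balanced sets with $|\Gamma|\le e^{-u}$ and all $x_i\le u/(2k)$ is at most $Ce^{u/2}e^{-u}\to0$. Step 1 applies.

3. **Tolerances $\varepsilon>e^{-u}$: a good feasible set exists.** Choose a large constant $y$, and then a constant $\lambda_0$ large relative to $y$. Put
$$\lambda=\max(\lambda_0,\ln(1/\varepsilon))\le u,\qquad T=\lambda-(k-1)\ln\lambda+y\in[0.9\lambda,\lambda].$$
Let $M$ count the balanced sets with $|\Gamma|\le e^{-\lambda}$, all $x_i\in[\lambda/(2k),\lambda]$, and $\sum x_i\in[T-1,T]$. These sets are feasible.

   The region of permitted $x$ has volume at least $c\lambda^{k-1}$, as its first $k-1$ coordinates may vary freely within $\lambda/(4k^2)$ of $T/k$. On this region, the conditional mean of $\Gamma$ lies in $[-\mu,\mu]$. There are at least $cn^k$ balanced sets, so (2) gives
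$$EM\ge c\lambda^{k-1}e^Te^{-\lambda}=ce^y.$$

   Now fix a counted set. In any other counted set meeting it, the new members have $x_i\in[0,\lambda]$ with sum at most $T-\lambda/(2k)$. Given their $U_i$, the gap still has bounded density. By (2) and (5), the expected number of these sets is at most $Ce^{y-\lambda/(2k)}\le1$. Hence $P(M=0)\le Ce^{-y}$ by (6), with $C$ independent of $y$ and $\lambda_0$.

4. **Good feasible sets rarely have small spread.** For large $y$, the event $\{M>0,\ \xi\le y\}$ has probability at least $3/4$. On it, $K^*$ has $|\Gamma|\le\varepsilon$ and $\sum x_i\le T$. All its $x_i$ lie in $[-y,T+ky]$, an interval of length at most $2\lambda$.

   Since $k\ge4$, a balanced set contains two men, say 1 and 2. Given the $U_i$, the variables $A_1-A_2$ and $\Gamma$ are independent normals with fixed positive variances. The expected number of balanced sets with the preceding properties and $R<\eta$ is therefore at most
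$$C\lambda^{k-1}e^T\min(1,\varepsilon)\,\eta\le Ce^{y+\lambda_0}\eta.$$
Choose $\eta$ to make this at most $1/4$, and apply Step 1. ∎

### A.5 Proof of Proposition 4

1. **An independent rival.** For each applicant $i$, define $j(i)$ as follows. If the algorithm takes the top $k$ overall, it is the highest-ranked applicant other than $i$. Otherwise it is the highest-ranked applicant of the other gender. In both cases $j(i)$ is shortlisted, and $A_{j(i)}$ is independent of $X_i$. By (7), the output satisfies $d(K)\ge\min_{i\le n}D_i$, where
$$D_i=x_i+c_1u\min\big((A_i-A_{j(i)})^2,1\big).$$

2. **Lower bound.** Given $x_i$ and $A_{j(i)}$, the variable $A_i$ is normal with variance $\sigma^2$. For $0\le s<c_1u$, the second term of $D_i$ is thus at most $s$ with conditional probability at most $C\sqrt s/\Lambda$. By (2),
$$P\big(\min_iD_i\le\ell-y\big)\le2e^{\ell-y}\left(\frac C\Lambda\int_0^\infty e^{-s}\sqrt s\,ds+e^{-c_1u}\right)\le Ce^{-y}.$$
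Integrating over $y\ge0$ gives $E\,d(K)\ge\ell-C$.

3. **Upper bound.** Let $0\le y\le\ell$. We have $A-\mu u=\sigma Y-\mu x/u$ and $2\mu\ell/u\le w/4$. An applicant with $x\in[\ell+y-1,\ell+y]$ and $|\sigma Y|\le w/4$ therefore lies in the band. By (2), this event has probability at least $ce^{\ell+y}/(n\Lambda)=ce^y/n$.

   By (3), except with probability $C\exp(-ce^y)$, every member of the Band shortlist lies in the band and has $x_i\le\ell+y$. Then (7) and $uw^2=1$ give $d(K)\le\ell+y+C$. Failure at $y=\ell$ is negligible. Integrating over $0\le y\le\ell$ gives $E\,d(K)\le\ell+C$. ∎

### A.6 Proof of Proposition 5

**Part 1: Lower Bound.** We bound $\min_Kd(K)$ over all $k$-sets, which covers every algorithm.

1. **Structure of a good shortlist.** Fix $y\ge0$, and suppose that $\xi\le y/2$ and $d(K)\le L-y$. Put $x_i'=x_i+y/2\ge0$. By (7),
$$\sum_K\pi_ix_i'+c_1u\min(R^2,1)\le L-y/2\le\ell.$$
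It follows that $y\le2\ell$ and $R\le C\sqrt{\ell/u}$. The Lemma then gives $\pi_i\ge1/(2k)$, so $\sum_Kx_i'\le2k\ell$. Replacing each $\pi_i$ by $1/k$ changes the first sum by at most $C\ell^{3/2}/\sqrt u\le1$. With $T=k(L-y+1)$, we obtain
$$x_i\in[-\ell,2k\ell]\ \text{ for all }i\in K,\qquad \sum_Kx_i+kc_1uR^2\le T.\tag{9}$$

2. **Counting these shortlists.** Given the $U_i$, a fixed set has $P(R\le r)\le(Cr/\sigma)^{k-1}$, because every member's $A$ must fall within $r$ of the first member's. Use (2) and substitute $s=T-\sum x_i$ for one coordinate. The expected number of sets satisfying (9) is at most
$$C\ell^{k-1}e^T\Lambda^{-(k-1)}\int_0^\infty e^{-s}s^{(k-1)/2}\,ds\le Ce^{-ky},$$
since $e^{kL}=(\Lambda/\ell)^{k-1}$.

3. **Conclusion.** We have $P(\min_Kd(K)\le L-y)\le2e^{-y/2}+Ce^{-ky}$. Integration gives $E\min_Kd(K)\ge L-C$.

**Part 2: Matched Selection.** Condition on which men are retained.

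1. **First moment.** For $0\le y\le\ell/(4k)$, put
$$T=k(L+y),\qquad I=\left[\left(1-\tfrac3{2k}\right)\ell,\ \left(1-\tfrac1{2k}\right)\ell\right].$$
Let $M$ count the balanced retained sets with $R\le w$, all $x_i\in I$, and $\sum x_i\in[T-1,T]$.

   The point $T/k$ lies in $I$, at distance at least $\ell/(4k)$ from both ends. The first $k-1$ coordinates may therefore vary freely within $\ell/(8k^2)$ of it, and the permitted region has volume at least $c\ell^{k-1}$. On this region the values $\mu U_i$ differ by at most $\mu\ell/u\le w/2$. Thus $R\le w$ whenever the $\sigma Y_i$ have range at most $w/2$, which has probability at least $c\Lambda^{-(k-1)}$. By (2),
$$EM\ge c\ell^{k-1}e^T\Lambda^{-(k-1)}=ce^{ky}.$$

2. **Second moment.** Fix a counted set and a proper nonempty subset to be shared with another counted set. Each new member must have $x\le(1-\frac1{2k})\ell$, and its $A$ must be within $w$ of a given shared value. By (2), this has probability at most $C\Lambda^{-1/(2k)}/n$, independently across new members. The expected number of other counted sets meeting the fixed one is therefore $O(\Lambda^{-1/(2k)})=o(1)$. By (6), $P(M=0)\le Ce^{-ky}$.

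3. **Résumé quality.** Let $F$ be the event that the Band shortlist lies in the band and has all $x_i\le2\ell$. Its complement is negligible by Appendix A.5. On $F$, the output $K$ of Matched Selection has $R\le w$, and the average $\bar x$ of its $x_i$ is at most $2\ell$. Moreover, $M>0$ implies $\bar x\le L+y$. Hence
$$E[(\bar x-L)_+;F]\le\int_0^{\ell/(4k)}Ce^{-ky}\,dy+2\ell\cdot Ce^{-\ell/4}\le C.$$

4. **Conclusion.** The numbers $\pi_i-1/k$ sum to zero, and $x_i+\xi\ge0$. On $F$, the Lemma and (7) therefore give
$$d(K)\le\bar x+Cw\sum_K(x_i+\xi)+C\le\bar x+Cw(\ell+\xi)+C.$$
Since $w\ell\to0$ and $E\xi\le2$, we conclude that $E\,d(K)\le L+C$. ∎

### A.7 Proof of the Corollary

For two pool sizes, $\ln(N/n)=\int_{u_n}^{u_N}\phi(t)/\overline\Phi(t)\,dt$. When $u_N-u_n=O(1)$, Mills' inequalities give
$$\ln(N/n)=u_n(u_N-u_n)+O(1).\tag{10}$$

Any pool size $N$ that attains $B(n)$ has $B(N)\ge B(n)$, and hence $u_N\ge u_n-O(1/u_n)$ by (1). For Gaussian scores, rankings and unrestricted algorithms, the optimal losses are bounded, so some $N$ with $u_N=u_n+O(1)$ suffices. On this range, each loss formula changes by only $O(1/u_n)$ when $n$ is replaced by $N$.

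By Propositions 2, 4 and 5, the smallest sufficient $N$ therefore has $u_N-u_n$ equal to $\Delta/a$, $\ell/u_n$ and $L/u_n$ respectively, up to $O(1/u_n)$. Equation (10) and $\Lambda=\Theta((\ln n)^{1/4})$ give these three rows.

For Complementary Equal Selection, Proposition 3 forces $u_N\ge u_n+c$. For $\theta=0$, Proposition 2 gives $u_N=u_n\sqrt{1+\mu^2/\sigma^2}+O(1)$, and $\ln N\sim u_N^2/2$. These give the remaining rows. ∎

### A.8 Proof of Proposition 6

All error terms below are independent of $a$ and $b$.

1. **At most a factor of two.** As in the proof of (1), $V^*\le a(u+2/u)+b\bar z$. Every shortlist has $z(K)\ge0$, because each applicant's hiring indicator is nondecreasing in that applicant's $Z$. Equal selection on $U$ therefore gives $V^G\ge a(u-o(1))$.

   Alternatively, use the score $A/\|A\|$ and shortlist the $k/2$ applicants of each gender whose $A$ is closest to zero. Their largest $|A|$ tends to zero in $L^2$. Since $E[U\mid A,Z]=\mu A/(\mu^2+\sigma^2)$, the Lemma gives $V^G\ge b(\bar z-o(1))-a\cdot o(1)$. Adding the two bounds yields $2V^G\ge(1-o(1))V^*$.

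2. **Band Selection in the example.** The algorithm does not depend on $a$ or $b$. The expected average $U$ and $Z$ of its hires are at most $u+2/u$ and $\bar z$. By Proposition 4 with $a=b=1$, they sum to $u+\bar z-o(1)$, so each is within $o(1)$ of its bound. When $au=b\bar z$, the quality is therefore $(2-o(1))b\bar z$.

3. **Gaussian scores in the example.** Let $\mu=0$. For a common score $S$, put $\rho=\operatorname{Cov}(S,U)\ge0$ and $\nu=\operatorname{Cov}(S,Y)$, so that $\rho^2+\nu^2\le1$. The coefficient $r_g$ of Appendix A.3 is the same for both genders, and
$$|r_g|=\frac{|b-a\rho\sigma\nu|}{\sqrt{1+\sigma^2(1-\nu^2)}}\le\frac b{\sqrt{1+\sigma^2\rho^2}}+a.$$
With $a=b\bar z/u$, inequality (8) gives
$$E[Q_h]\le b\bar z\left(\rho+\min\Big(1,\frac1{\sigma\rho}\Big)+o(1)\right).$$
For $\rho\le1/\sigma$, the first two terms sum to at most $1+1/\sigma$. On $[1/\sigma,1]$, their sum is convex and equals $1+1/\sigma$ at both ends. Hence $V^G\le(1+1/\sigma+o(1))b\bar z$. Together with Step 2, this proves the claim. ∎
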